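# Error Bounds at Nonzero Primal and Dual Solutions for Almost Every Data Matrix, with Application to the Stochastic Peaceman–Rachford Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the saddle problem $\min_x\max_\mu\varphi(x)+\langle\mu,Mx\rangle-\psi(\mu)$, where $\varphi,\psi$ are arbitrary closed proper convex functions and only the matrix $M$ is random. After a Gaussian perturbation of $M$, with high probability, a saddle point whose two parts have norms between $\varrho R$ and $R$ satisfies a log-Lipschitz error bound on the balls of radius $R$. The constant is polynomial in the dimension, $1/\varrho$ and the inverse noise level. The bound is Lipschitz if $\langle\mu^*,Mx^*\rangle\ne0$ or if $\psi$ is strongly convex. Without such a condition, a Lipschitz bound can fail for almost every matrix in an open set.

We apply this to the accelerated stochastic Peaceman–Rachford splitting method with an indefinite proximal term and the SVRG or SARAH estimator. Under these nonvanishing conditions and a rank condition on the splitting, it converges linearly for almost every data matrix, and a restarted version has polynomial smoothed complexity. The objective need not be strongly convex, and the regularizer may be any closed convex function.

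**Key words.** empirical risk minimization, error bound, smoothed analysis, stochastic Peaceman–Rachford method, linear convergence

**AMS subject classifications.** 65K10, 65Y20, 90C25, 90C31

## 1. Introduction

Consider the structured empirical risk minimization problem

$$\min_{x\in\mathcal X,\;y\in\mathcal Y} f(x)+g(y)\quad\text{s.t. } Ax+By=b,\qquad f=\frac1N\sum_{j=1}^Nf_j. \tag{1.1}$$

The $f_j$ are smooth and convex, $g$ is closed and convex, and $\mathcal X\subset\mathbb R^{n_1}$, $\mathcal Y\subset\mathbb R^{n_2}$ are closed convex sets. The Lagrangian is

$$\mathcal L(x,y,\lambda)=f(x)+g(y)-\langle\lambda,Ax+By-b\rangle .$$

Building on [7], Bai, Bian, Chang and Du [6] proposed for (1.1) an Accelerated Stochastic Peaceman–Rachford Splitting Method (AS-PRSM) with an indefinite proximal term, and proved a sublinear ergodic rate. They asked whether it converges linearly without strong convexity, and whether it can use a biased estimator such as SARAH.

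Linear convergence of splitting methods is usually derived from an error bound, which controls the distance to the solution by the KKT residual; see [1, 5, 12, 20]. Such bounds are known for polyhedral and certain other structured regularizers [20, 21], and for many conic programs under strict complementarity [10]. They can fail already for least squares with the nuclear norm [21]. The main issue is therefore whether they hold for typical data.

If "typical" refers to a random linear term in the objective and a random right-hand side, a local error bound follows from Mignot's theorem that monotone operators are differentiable almost everywhere [15]. See [11] for semialgebraic problems and [9] for a smoothed analysis that perturbs the objective. In a learning problem, however, the loss and the regularizer are chosen by the user, and the randomness lies in the data matrix.

For random matrices, the results known to us are tied to special structure. Ali and Tibshirani [3] proved uniqueness for the generalized lasso with continuously distributed features. Xiong [19] analyzed random linear programs. Closest to this paper, Anagnostides and Sandholm [4] proved a polynomial error bound for games over two simplices in which only the payoff matrix is perturbed, in the smoothed model of Spielman and Teng [18].

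We treat arbitrary closed proper convex functions $\varphi$ on $\mathbb R^{d_1}$ and $\psi$ on $\mathbb R^{d_2}$. Put $d=d_1+d_2$, $z=(x,\mu)$, and

$$\begin{gathered}L_M(x,\mu)=\varphi(x)+\langle\mu,Mx\rangle-\psi(\mu),\\ \operatorname{res}_M(z)=\operatorname{dist}\big(0,\;(\partial\varphi(x)+M^{\mathsf T}\mu)\times(\partial\psi(\mu)-Mx)\big).\end{gathered}\tag{1.2}$$

Let the entries of $M$ be independent Gaussians with arbitrary means and variance $\sigma^2$. Our main result, Theorem 3.4, gives the following with probability at least $1-\delta$. If a saddle point satisfies $\varrho R\le\|x^*\|,\|\mu^*\|\le R$, then on the balls of radius $R$,

$$\|z-z^*\|\le\frac{Cd^4}{\varrho^3\sigma\delta}\,\log\Big(\frac{4dR}{\varrho\|z-z^*\|}\Big)\operatorname{res}_M(z).$$

The logarithm can be replaced by an explicit constant if $\langle\mu^*,Mx^*\rangle\neq0$ or if $\psi$ is strongly convex. Theorem 4.1 shows that it cannot be replaced by a constant in general, so the matrix analogue of Mignot's theorem is false.

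The reason for the difference is that adding $E$ to $M$ changes the KKT operator at $z$ by $(E^{\mathsf T}\mu,-Ex)$, which is orthogonal to $z$. One direction is never perturbed. Our proof shows that certain ratios of primal and dual variables depend monotonically on rank-one changes of $M$, which controls the direction of the solution. A three-point relation for the optimal value then controls its length.

We apply the theorem to (1.1) in two data models. In each, everything except the named matrix is fixed.

* **Model I (random coupling).** The data matrix is $A$, and $B$ has full column rank. We write $\mu^*=\lambda^*$.
* **Model II (random features).** The data matrix $M$ has rows $M_j$, and $f_j(x)=\ell_j(M_jx)$ with $\ell_j$ convex and $\ell_j'$ $L$-Lipschitz. Moreover $\mathcal X=\mathbb R^{n_1}$, $B=-I$, and $A$ has full row rank. We write $\ell(v)=\frac1N\sum_j\ell_j(v_j)$ and $\mu^*=\nabla\ell(Mx^*)$.

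For almost every data matrix, AS-PRSM with either SVRG or SARAH converges linearly whenever $x^*\ne0$, $\mu^*\ne0$ and, in Model I, $\langle\lambda^*,Ax^*\rangle\ne0$ (Theorem 3.7). This answers the two questions of [6] in these settings.

Section 2 states the algorithm and its one-step estimates. Section 3 proves the error bound and the rates. Section 4 gives examples and the counterexample, and Section 5 concludes. Norms are Euclidean or spectral, $\|v\|_H^2=\langle v,Hv\rangle$, and $\iota_S$ is the indicator of $S$. For symmetric $\mathcal P$ we write $|\mathcal P|=(\mathcal P^2)^{1/2}$. We set $w=(x,y,\lambda)$ and absorb $\iota_{\mathcal Y}$ into $g$, which we assume proper.

## 2. Algorithm and Preliminaries

We use the following standing assumptions.

**Assumption 2.1.** *Problem (1.1) has a KKT point $w^*$.*

**Assumption 2.2.** *Each $f_j$ is convex on $\mathbb R^{n_1}$ and has a $\nu$-Lipschitz gradient, with $\nu>0$.*

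---

**Algorithm 2.1** (AS-PRSM [6] with a fixed inner loop).

*Parameters.* Choose $\beta>0$, $\alpha\in(-1,1)$ and $s\in(0,2)$ with $\rho=\alpha+s\in(0,2)$. Let $\mathcal P=\chi I-\beta B^{\mathsf T}B$, where $\chi\ge\tau\beta\|B\|^2>0$ and $\tau\in(\frac{2+\rho}4,1]$. Choose an integer $m\ge1$. Take $\omega\ge24\nu/\sqrt m$ for SVRG, or $\omega\ge40\nu$ for SARAH. Set $\eta=\frac4{\omega m(m+1)}$ and $\mathcal M=\beta A^{\mathsf T}A+\mathcal D$ with $\mathcal D\succeq\omega I$.

*Outer loop.* Given $w^0$ and $\breve x^0=x^0$, for $k=0,1,\dots$:

$$\begin{aligned}
&h^k=-A^{\mathsf T}[\lambda^k-\beta(Ax^k+By^k-b)],\qquad (x^{k+1},\breve x^{k+1})=\mathbf{xsub}(x^k,\breve x^k,h^k),\\
&r^k=\beta(Ax^{k+1}+By^k-b),\qquad\lambda^{k+\frac12}=\lambda^k-\alpha r^k,\\
&y^{k+1}=\arg\min_y\Big\{g(y)-\langle\lambda^{k+\frac12},By\rangle+\tfrac\beta2\big\|\tfrac s\beta r^k+B(y-y^k)\big\|^2+\tfrac12\|y-y^k\|^2_{\mathcal P}\Big\},\\
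&\lambda^{k+1}=\lambda^{k+\frac12}-sr^k-\beta B(y^{k+1}-y^k).
\end{aligned}$$

*Routine* **xsub**. Set $x_1=x^k$ and $\breve x_1=\breve x^k$. For $t=1,\dots,m$, with $\beta_t=2/(t+1)$:

$$\begin{aligned}
&\widehat x_t=\beta_t\breve x_t+(1-\beta_t)x_t,\\
&\breve x_{t+1}=\arg\min_{x\in\mathcal X}\Big\{\langle d_t+h^k,x\rangle+\tfrac1{t\eta}\|x-\breve x_t\|^2+\tfrac12\|x-x^k\|_{\mathcal M}^2\Big\},\\
&x_{t+1}=\beta_t\breve x_{t+1}+(1-\beta_t)x_t .
\end{aligned}$$

Return $(x_{m+1},\breve x_{m+1})$. With independent uniform indices $\xi_t$, the estimator is one of:

* SVRG [14]: $d_t=\nabla f_{\xi_t}(\widehat x_t)-\nabla f_{\xi_t}(x^k)+\nabla f(x^k)$.
* SARAH [16]: $d_t=\nabla f(\widehat x_1)$ for $t=1$, and $d_t=d_{t-1}+\nabla f_{\xi_t}(\widehat x_t)-\nabla f_{\xi_t}(\widehat x_{t-1})$ for $t\ge2$.

---

Two features should be noted.

(i) Every proximal matrix $\mathcal P$ admitted in [6] is admitted here, including the indefinite ones.

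(ii) The inner loop does not grow. Each outer iteration uses at most $N+2m$ component gradients.

Let $\Lambda\ge2$ be an upper bound for $\nu$, $\|A\|$, $\|B\|$, $\|\mathcal D\|$, $\beta^{\pm1}$, $\chi^{\pm1}$ and $\omega^{\pm1}$. The symbol $C_\Lambda$ denotes constants between $1$ and $c(\rho,\tau)\Lambda^{c_0}$, with $c_0$ absolute. The symbol $C$ denotes absolute constants. We write $\mathbb E_k$ for expectation given the data and the history before outer iteration $k$.

The KKT operator

$$\mathcal T(w)=\big(\partial(f+\iota_{\mathcal X})(x)-A^{\mathsf T}\lambda\big)\times\big(\partial g(y)-B^{\mathsf T}\lambda\big)\times\{Ax+By-b\}$$

is maximal monotone. Standard facts about monotone operators are taken from [8]. On $\Omega=\mathcal X\times\operatorname{dom}g\times\mathbb R^n$, where $n$ is the number of constraints, define

$$\mathcal G(\bar w;w)=\mathcal L(\bar x,\bar y,\lambda)-\mathcal L(x,y,\bar\lambda).$$

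This function is antisymmetric and convex in $\bar w$, and

$$\mathcal G(\bar w;w)\ge\langle q,\bar w-w\rangle\quad\text{for all }q\in\mathcal T(w). \tag{2.1}$$

In particular $\mathcal G(\bar w;w^*)\ge0$.

Put $\widetilde\lambda^k=\lambda^k-r^k$ and $\widetilde w^k=(x^{k+1},y^{k+1},\widetilde\lambda^k)$. Within iteration $k$, let $S_t=t(t+1)/2$, $\pi_t=t/S_m$ and $\Delta_t=\breve x_{t+1}-\breve x_t$, and set

$$U_k=\sum_t\pi_t\|\breve x_{t+1}-x^k\|^2,\quad W_k=\sum_t\|\Delta_t\|^2,\quad\Phi_k(x)=\tfrac12\|x-x^k\|_{\mathcal D}^2+\tfrac\omega2\|x-\breve x^k\|^2 .$$

The first lemma refines the inner-loop estimate of [7] so that the sampling error is absorbed.

**Lemma 2.1.** *For $k\ge0$ there are a random vector $\zeta^k$ and a random scalar $G_k$ such that, for all $x\in\mathcal X$,*

$$f(x^{k+1})-f(x)-\langle A^{\mathsf T}\widetilde\lambda^k,x^{k+1}-x\rangle\le\Phi_k(x)-\Phi_{k+1}(x)+\langle\zeta^k,x^k-x\rangle-G_k. \tag{2.2}$$

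*Moreover,*

$$\mathbb E_k\zeta^k=0,\qquad\mathbb E_k\|\zeta^k\|^2\le(\tfrac\omega8)^2\,\mathbb E_k(U_k+W_k),\qquad\mathbb E_kG_k\ge\tfrac\omega8\,\mathbb E_k(U_k+W_k).$$

*Proof.* We have $x_{t+1}-\widehat x_t=\beta_t\Delta_t$ and $S_t\beta_t^2\le2$. Smoothness and convexity therefore give

$$S_tf(x_{t+1})\le S_{t-1}f(x_t)+t\big[f(x)+\langle\nabla f(\widehat x_t),\breve x_{t+1}-x\rangle\big]+\nu\|\Delta_t\|^2 .$$

Optimality of $\breve x_{t+1}$ gives

$$t\langle d_t+h^k+\mathcal M(\breve x_{t+1}-x^k),\breve x_{t+1}-x\rangle\le\tfrac1\eta\big(\|x-\breve x_t\|^2-\|x-\breve x_{t+1}\|^2-\|\Delta_t\|^2\big).$$

Add these, sum over $t$, and divide by $S_m$. Here $1/(\eta S_m)=\omega/2$ and $\nu/S_m\le\omega/4$. Since $x^{k+1}=\sum_t\pi_t\breve x_{t+1}$, the terms containing $h^k$ and $\mathcal M$ sum to

$$\langle-A^{\mathsf T}\widetilde\lambda^k+\mathcal D(x^{k+1}-x^k),x^{k+1}-x\rangle+\sum_t\pi_t\|\breve x_{t+1}-x^{k+1}\|^2_{\mathcal M}.$$

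Expand the $\mathcal D$-term into squares and use $\mathcal M\succeq\mathcal D\succeq\omega I$. With $\zeta_t=\nabla f(\widehat x_t)-d_t$, we obtain (2.2) for

$$\zeta^k=\sum_t\pi_t\zeta_t,\qquad G_k=\tfrac\omega2U_k+\tfrac\omega4W_k-I_k,\qquad I_k=\sum_t\pi_t\langle\zeta_t,\breve x_{t+1}-x^k\rangle .$$

It remains to prove the claims on $\zeta^k$ and the bound $\mathbb E_kI_k\le\frac\omega8\mathbb E_k(U_k+W_k)$.

*SVRG.* The $\zeta_t$ are martingale differences with conditional second moment at most $\nu^2\|\widehat x_t-x^k\|^2$. Jensen's inequality gives $\|\widehat x_t-x^k\|^2\le2(S_m/S_t)U_k+2\beta_t^2\|\Delta_t\|^2$. Hence

$$\mathbb E_k\|\zeta^k\|^2=\sum_t\pi_t^2\,\mathbb E_k\|\zeta_t\|^2\le\frac{8\nu^2}m\,\mathbb E_k(U_k+W_k).$$

Also $\mathbb E_kI_k=\mathbb E_k\sum_t\pi_t\langle\zeta_t,\Delta_t\rangle$. The claims follow from the Cauchy–Schwarz inequality and $8\nu^2/m\le(\omega/8)^2$.

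*SARAH.* Now $(\zeta_t)$ is a martingale starting at $0$. Thus $\mathbb E_k\zeta_t=0$ and $\mathbb E_k\|\zeta_t\|^2\le\nu^2\,\mathbb E_k\sum_{i<m}\|\widehat x_{i+1}-\widehat x_i\|^2$. Since $x_{i+1}$ is a convex combination of $\breve x_2,\dots,\breve x_{i+1}$,

$$\|\widehat x_{i+1}-\widehat x_i\|=\|\beta_i\Delta_i+\beta_{i+1}(\breve x_{i+1}-x_{i+1})\|\le\|\Delta_i\|+\frac2i\sum_{j\le i}\|\Delta_j\| .$$

Hardy's inequality gives $\mathbb E_k\|\zeta_t\|^2\le25\nu^2\,\mathbb E_kW_k\le(\omega/8)^2\,\mathbb E_kW_k$. Jensen's and the Cauchy–Schwarz inequalities finish the proof. □

For the other variables, write $v=(y,\lambda)$, $\Delta y^k=y^{k+1}-y^k$ and $\vartheta=(2-\rho)/\rho$. Define a symmetric matrix $H$ by

$$\|v\|_H^2=\chi\|y\|^2+(1-\rho)\beta\|By\|^2+\tfrac1{\rho\beta}\|\lambda+(1-\rho)\beta By\|^2 .$$

Since $\rho-1<\tau$, we have $C_\Lambda^{-1}I\preceq H\preceq C_\Lambda I$. For $k\ge1$ set

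$$\begin{aligned}
V_k&=\Phi_k(x^*)+\tfrac12\|v^k-v^*\|_H^2+\tfrac\vartheta4\|\Delta y^{k-1}\|^2_{|\mathcal P|},\\
\Pi_k&=U_k+W_k+\|\Delta y^k\|^2+\|r^k\|^2,\\
s^k&=\big(\mathcal D(x^{k+1}-x^k)+\omega(\breve x^{k+1}-\breve x^k)-\zeta^k,\;H(v^{k+1}-v^k)\big).
\end{aligned}$$

As in [13, 6], the indefinite term is handled by comparing two consecutive $y$-steps.

**Lemma 2.2.** *For $k\ge1$ there is a random scalar $Y_k\ge0$ such that*

$$\mathcal G(\widetilde w^k;w)\le Y_k+\langle s^k,w-w^*\rangle\quad\text{for all }w\in\Omega, \tag{2.3}$$

$$\mathbb E_k\big[Y_k+C_\Lambda^{-1}\Pi_k\big]\le V_k-\mathbb E_kV_{k+1}. \tag{2.4}$$

*In addition, $\mathbb EV_1\le C_\Lambda\|w^0-w^*\|^2$.*

*Proof.* Abbreviate $r=r^k$ and $\Delta y=\Delta y^k$. The updates say that

$$\lambda^{k+1}=\lambda^k-\rho r-\beta B\Delta y,\qquad B^{\mathsf T}\lambda^{k+1}-\mathcal P\Delta y\in\partial g(y^{k+1}). \tag{2.5}$$

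Hence $H(v^k-v^{k+1})=\big((1-\rho)B^{\mathsf T}r-\chi\Delta y,\ r/\beta+B\Delta y\big)$. By (2.5), $\mathcal G(\widetilde w^k;w)$ exceeds the left side of (2.2) by at most

$$\langle H(v^k-v^{k+1}),\widetilde v^k-v\rangle=\tfrac12\big(\|v^k-v\|_H^2-\|v^{k+1}-v\|_H^2-J_k\big),$$

where $J_k=\|\Delta y\|_{\mathcal P}^2+\frac{2-\rho}\beta\|r\|^2$.

Monotonicity of $\partial g$, applied to (2.5) at $k$ and $k-1$, yields

$$\rho\langle B\Delta y,r\rangle+\chi\|\Delta y\|^2\le\langle\Delta y,\mathcal P\Delta y^{k-1}\rangle\le\tfrac12\|\Delta y\|_{|\mathcal P|}^2+\tfrac12\|\Delta y^{k-1}\|^2_{|\mathcal P|}.$$

Multiplying by $\vartheta$ and completing a square gives

$$J_k\ge\|\Delta y\|_{\mathcal S}^2+\tfrac{2-\rho}\beta\big\|r+\tfrac\beta2B\Delta y\big\|^2+\tfrac\vartheta2\big(\|\Delta y\|^2_{|\mathcal P|}-\|\Delta y^{k-1}\|^2_{|\mathcal P|}\big),$$

with $\mathcal S=\mathcal P+\vartheta\chi I-\vartheta|\mathcal P|-\frac{2-\rho}4\beta B^{\mathsf T}B$. An eigenvalue $u\in[0,\chi/\tau]$ of $\beta B^{\mathsf T}B$ corresponds to the eigenvalue

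$$\chi-u+\vartheta\chi-\vartheta|\chi-u|-\tfrac{2-\rho}4u$$

of $\mathcal S$. This is concave in $u$, with endpoint values $\chi$ and $\frac{4-\rho}\rho\big(1-\frac{2+\rho}{4\tau}\big)\chi>0$. So $\mathcal S\succeq C_\Lambda^{-1}I$.

Together with (2.2), this bounds $\mathcal G(\widetilde w^k;w)$ by an affine function of $w$ with gradient $s^k$. Let $Y_k$ be its value at $w^*$. Then $Y_k\ge0$ by (2.1), and Lemma 2.1 gives (2.4).

For the last claim take $k=0$ and $x=x^*$ in (2.2). Its left side is at least

$$\langle A(x^1-x^*),\lambda^*-\widetilde\lambda^0\rangle\ge-\tfrac1{4\beta}\|\lambda^*-\lambda^0+\beta B(y^0-y^*)\|^2 .$$

Thus $\mathbb E\Phi_1(x^*)\le C_\Lambda\|w^0-w^*\|^2$. The map $(x^1,y^0,\lambda^0)\mapsto v^1$ is $C_\Lambda$-Lipschitz, because proximal maps are nonexpansive, and it sends $w^*$ to $v^*$. This bounds the other terms of $V_1$. □

## 3. Convergence Analysis

### 3.1. An error bound when only the matrix is random

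This subsection concerns (1.2) and does not use Section 2. The exceptional events below are projections of Borel sets, hence Lebesgue measurable.

We start with an auxiliary fact about monotone sets. Its proof uses two classical tools, Minty's parametrization (compare [2]) and the Hardy–Littlewood maximal inequality. We apply them only in the plane, so that no constant grows exponentially with the dimension.

**Lemma 3.1.** *Let $\Gamma\subset\mathbb R^k\times\mathbb R^k$ be monotone, with $\|\xi\|\le D$ for all $(v,\xi)\in\Gamma$. Let $e$ be a unit vector, $\kappa_0>0$, and $v\sim\mathcal N(\bar v,\sigma^2I)$. The probability that there exist $\theta\in\mathbb R$ and $\xi,\xi'$ with*

$$(v,\xi)\in\Gamma,\qquad(v+\theta e,\xi')\in\Gamma,\qquad\|\xi'-\xi\|>\kappa_0|\theta|$$

*is at most $Ck^{3/2}D/(\sigma\kappa_0)$.*

*Proof.* First let $k=2$. By translation and scaling, assume $\bar v=0$ and $\sigma=\kappa_0=1$. We may also assume that $\Gamma\ne\emptyset$ and $0<D\le1/10$.

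Extend $\Gamma^{-1}$ to a maximal monotone operator and add the normal cone of the disc of radius $2D$. The sum is maximal monotone, since the domain meets the interior of the disc. Its resolvent $Q:\mathbb R^2\to\mathbb R^2$ is firmly nonexpansive, satisfies $\|Q\|\le2D$, and has $Q(v+\xi)=\xi$ on $\Gamma$.

Firm nonexpansiveness gives $\|\nabla Q\|_F^2\le\operatorname{div}Q$ almost everywhere. By the divergence theorem, the integral of $\|\nabla Q\|_F^2$ over any disc of radius $3$ is at most $12\pi D$.

Suppose $v$ is exceptional. Put $p=v+\xi$, $p'=v+\theta e+\xi'$ and $l=\|p'-p\|$. Then

$$0<l<2\|Q(p')-Q(p)\|\le4D.$$

Translate the segment $[p,p']$ perpendicularly by at most $l/8$. Along each translate, $Q$ changes by at least $l/4$. Integrating over the translates shows that $\int\|\nabla Q\|_F^2\ge l^2/64$ over the disc with center $p$ and radius $2l<1$.

By the weak-type maximal inequality, such points $p$ occupy area at most $CD$ in any disc of radius $2$. Now $v=p-Q(p)$, and $I-Q$ is nonexpansive. So the exceptional $v$ occupy area at most $CD$ in any unit disc. Summing over the unit discs centered at $\mathbb Z^2$, weighted by the maximum of the Gaussian density on each, proves the planar case.

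The case $k=1$ follows by adding a coordinate in which $\xi$ vanishes. For $k>2$, complete $e=e_1$ to an orthonormal basis. For some $i\ge2$, the projection of $\xi'-\xi$ on $\operatorname{span}(e_1,e_i)$ has norm greater than $\kappa_0|\theta|/\sqrt k$. Condition on the coordinates of $v$ outside this plane. The corresponding slice of $\Gamma$ projects to a planar monotone set. A union bound over $i$ finishes the proof. □

For the next two lemmas, assume that the domains of $\varphi$ and $\psi$ lie in the closed unit balls. For every $M$, the saddle set $Z(M)$ is then a product of nonempty compact convex sets, and $Z$ has a closed graph.

Let $\operatorname{val}(M)$ be the saddle value. For $z\in Z(M)$ and $z'\in Z(M')$ we have $\operatorname{val}(M')\le L_{M'}(x,\mu')$ and $\operatorname{val}(M)\ge L_M(x,\mu')$. Subtracting, and then exchanging the two matrices, gives

$$\langle\mu,(M'-M)x'\rangle\le\operatorname{val}(M')-\operatorname{val}(M)\le\langle\mu',(M'-M)x\rangle . \tag{3.1}$$

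Fix $\varrho\in(0,1)$, $\varrho_0=\varrho/(8\sqrt d)$ and $\kappa_0\ge1/\sigma$. For unit vectors $a\in\mathbb R^{d_2}$ and $e\in\mathbb R^{d_1}$, write

$$\mu_a=\langle a,\mu\rangle,\qquad x_e=\langle e,x\rangle,\qquad Z_\theta=Z(M+\theta ae^{\mathsf T}),\qquad \operatorname{val}_\theta=\operatorname{val}(M+\theta ae^{\mathsf T}).$$

Call $(a,e)$ *regular at $M$* if

$$\Big\|\frac{x'}{\mu'_a}-\frac x{\mu_a}\Big\|\le\kappa_0|\theta|\quad\text{and}\quad\Big\|\frac{\mu'}{x'_e}-\frac\mu{x_e}\Big\|\le\kappa_0|\theta|$$

for all $\theta\in\mathbb R$, $z\in Z_0$ and $z'\in Z_\theta$ such that $\mu_a,x_e,\mu_a',x_e'\ge\varrho_0/4$.

**Lemma 3.2.** *Let $M$ have independent Gaussian entries with variance $\sigma^2$. A fixed pair $(a,e)$ fails to be regular with probability at most $Cd^2/(\varrho\sigma\kappa_0)$.*

*Proof.* Write $M=M^\perp+av^{\mathsf T}$ with $M^\perp=(I-aa^{\mathsf T})M$. The vector $v=M^{\mathsf T}a$ is Gaussian with covariance $\sigma^2I$ and is independent of $M^\perp$. Condition on $M^\perp$ and define

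$$\Gamma=\big\{(v,-x/\mu_a):\ v\in\mathbb R^{d_1},\ (x,\mu)\in Z(M^\perp+av^{\mathsf T}),\ \mu_a\ge\varrho_0/4\big\}.$$

By (3.1), $\mu_a\langle v'-v,x'\rangle\le\mu_a'\langle v'-v,x\rangle$. Dividing by $\mu_a\mu_a'>0$ shows that $\Gamma$ is monotone. Lemma 3.1 with $D=4/\varrho_0$ bounds the probability that the first inequality in the definition fails.

For the second inequality, write $M=M(I-ee^{\mathsf T})+ve^{\mathsf T}$. Now (3.1) shows that the pairs $(v,\mu/x_e)$ with $x_e\ge\varrho_0/4$ form a monotone set. Apply Lemma 3.1 in the direction $a$. □

Regularity controls the solution only up to a common scaling of $x$ and $\mu$. The next lemma controls the scale.

**Lemma 3.3.** *Let $(a,e)$ be regular at $M$. Let $z^*\in Z_0$ satisfy $\|x^*\|,\|\mu^*\|\ge\varrho$ and $\mu_a^*,x_e^*\ge\varrho_0$. If $0<|\theta|\le\theta_0:=1/(10\kappa_0)$ and $z\in Z_\theta$, then*

$$\|z-z^*\|\le C\kappa_0|\theta|\cdot\begin{cases}\log\dfrac1{\kappa_0|\theta|}&\text{in all cases},\\[2mm] \dfrac{\|M\|+\sigma}{|\langle\mu^*,Mx^*\rangle|}&\text{if }\langle\mu^*,Mx^*\rangle\ne0,\\[3mm] (1+\sqrt{L\sigma})/\varrho&\text{if $\psi$ is $1/L$-strongly convex.}\end{cases}$$

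*Proof.* Put $p=\mu_a/\mu_a^*$, $q=x_e/x_e^*$ and $\mathcal U=\{z:p,q\ge1/4\}$.

*Step 1: the direction.* For any real $\theta$ and $z\in Z_\theta\cap\mathcal U$, regularity gives

$$\|x-px^*\|\le\mu_a\kappa_0|\theta|,\qquad\|\mu-q\mu^*\|\le x_e\kappa_0|\theta| . \tag{3.2}$$

Pair the first vector with $e$ and the second with $a$:

$$x_e^*|p-q|\le p\mu_a^*\kappa_0|\theta|,\qquad\mu_a^*|p-q|\le qx_e^*\kappa_0|\theta| . \tag{3.3}$$

Multiplying gives $(p-q)^2\le pq\,\kappa_0^2\theta^2$. Since $|u|\le2|\sinh(u/2)|$, it follows that

$$|\log(p/q)|\le\kappa_0|\theta| . \tag{3.4}$$

For $|\theta|\le\theta_0$, (3.2) gives $\|q\mu^*\|\le1.1$. Hence (3.2) and (3.4) imply

$$z-z^*=(p-1)z^*+\epsilon,\qquad\|\epsilon\|\le3\kappa_0|\theta| . \tag{3.5}$$

Moreover $Z_0=\{z^*\}$. Indeed, a point $(x,\mu^*)\in Z_0$ near $z^*$ lies in $\mathcal U$ and has $p=1$, so $x=x^*$ by (3.2). The same holds for points $(x^*,\mu)$, and $Z_0$ is a product of convex sets.

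*Step 2: a three-point relation.* Let $-h\le\theta<\theta'\le h$, with $z\in Z_\theta\cap\mathcal U$ and $z'\in Z_{\theta'}\cap\mathcal U$. By (3.1) and (3.4),

$$pp'\exp(-\kappa_0h)\le pq'\le\frac{\operatorname{val}_{\theta'}-\operatorname{val}_\theta}{\mu_a^*x_e^*(\theta'-\theta)}\le p'q\le pp'\exp(\kappa_0h).$$

Take three equally spaced parameters $\theta_1<\theta_2<\theta_3$ in $[-h,h]$, with solutions in $\mathcal U$. The increments of the value add. So $2p_1p_3$ and $p_1p_2+p_2p_3$ agree up to a factor $\exp(2\kappa_0h)$. Dividing by $p_1p_2p_3$ gives

$$\Big|\log\frac{2/p_2}{1/p_1+1/p_3}\Big|\le2\kappa_0h . \tag{3.6}$$

*Step 3: the solutions stay in $\mathcal U$.* Let $\mathcal I$ be the set of $h\in[0,\theta_0]$ with $Z_h\cup Z_{-h}\subset\operatorname{int}\mathcal U$. It contains $0$. It is relatively open, because $Z$ is bounded and has a closed graph.

Let $h>0$ be a limit point of $\mathcal I$. Both $Z_h$ and $Z_{-h}$ then meet $\mathcal U$. By (3.6) at $(-h,0,h)$ and by (3.4), every point of $Z_{\pm h}\cap\mathcal U$ has

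$$1/p\le2\exp(1/5)<5/2,\qquad q>1/3 .$$

So the convex sets $Z_{\pm h}$ meet $\mathcal U$ but not its boundary, and $h\in\mathcal I$. Thus $\mathcal I=[0,\theta_0]$, and $1/p<5/2$ whenever $|\theta|\le\theta_0$.

*Step 4: the first bound.* Select one solution for each parameter, and put $u(\theta)=1/p(\theta)-1\in(-1,3/2)$. Relation (3.6) at $0,\theta/2,\theta$ gives $|2u(\theta/2)-u(\theta)|\le8\kappa_0|\theta|$, that is,

$$\Big|\frac{u(\theta/2)}{\theta/2}-\frac{u(\theta)}\theta\Big|\le8\kappa_0 .$$

For $\theta_0/2<|\theta|\le\theta_0$ we have $|u(\theta)/\theta|\le30\kappa_0$. Summing over dyadic scales, as in Zygmund [22], gives

$$|u(\theta)|\le\kappa_0|\theta|\big(30+8\log_2(\theta_0/|\theta|)\big).$$

Finally, $\|z-z^*\|\le6|u|+3\kappa_0|\theta|$. This follows from (3.5) if $|u|\le1/2$, and from $\|z-z^*\|\le2\sqrt2$ otherwise.

*Step 5: the second bound.* Write $(\Delta x,\Delta\mu)=z-z^*$ and $E=\|z-z^*\|$. Monotonicity of $\partial\varphi$ and of $\partial\psi$, used separately, gives

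$$-\langle\Delta\mu,M\Delta x\rangle-\theta\mu_a\langle e,\Delta x\rangle\ge0,\qquad\langle\Delta\mu,M\Delta x\rangle+\theta x_e\langle a,\Delta\mu\rangle\ge0 . \tag{3.7}$$

Hence $|\langle\Delta\mu,M\Delta x\rangle|\le|\theta|E$.

If $E\le6\kappa_0|\theta|$ we are done, since $|\langle\mu^*,Mx^*\rangle|\le\|M\|$. Otherwise (3.5) gives $\|\epsilon\|\le E/2$ and $(p-1)^2\ge E^2/8$. Therefore

$$\frac{E^2}8|\langle\mu^*,Mx^*\rangle|\le|\langle\Delta\mu-\epsilon_\mu,M(\Delta x-\epsilon_x)\rangle|\le|\theta|E+8\|M\|\kappa_0|\theta|E .$$

The second bound follows because $\sigma\kappa_0\ge1$.

*Step 6: the third bound.* Under strong convexity, the second inequality in (3.7) holds with right side $\|\Delta\mu\|^2/L$. Adding the two inequalities and using (3.3),

$$\|\Delta\mu\|^2/L\le\theta\mu_a^*x_e^*(p-q)\le\kappa_0\theta^2 .$$

So $\|\Delta\mu\|\le\kappa_0|\theta|\sqrt{L\sigma}$. By (3.5), $\varrho|p-1|\le\|\Delta\mu\|+3\kappa_0|\theta|$. Substituting this back into (3.5) proves the claim. □

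We can now prove the main theorem. An approximate solution is tested against exact solutions of nearby problems on a random rank-one line.

**Theorem 3.4.** *Let $\varphi,\psi$ be any closed proper convex functions. Let $M$ have independent Gaussian entries with arbitrary means and variance $\sigma^2$. Fix $R>0$ and $\varrho,\delta\in(0,1)$, and put*

$$\kappa=\frac{Cd^4}{\varrho^3\sigma\delta}$$

*for a sufficiently large absolute constant $C$. With probability at least $1-\delta$, the following holds. If $z^*$ is a saddle point of $L_M$ with $\varrho R\le\|x^*\|,\|\mu^*\|\le R$, then every $z\ne z^*$ with $\|x\|,\|\mu\|\le R$ satisfies*

$$\|z-z^*\|\le\kappa\,\Xi\,\operatorname{res}_M(z) \tag{3.8}$$

*for each of the following choices of $\Xi$:*

(i) $\Xi=\log\big(4dR/(\varrho\|z-z^*\|)\big)$;

(ii) $\Xi=(\|M\|+\sigma)R^2/|\langle\mu^*,Mx^*\rangle|$, *if $\langle\mu^*,Mx^*\rangle\neq0$;*

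(iii) $\Xi=(1+\sqrt{L\sigma})/\varrho$, *if $\psi$ is $1/L$-strongly convex.*

*In particular, for Lebesgue-almost every $M$, a saddle point with $x^*\ne0$ and $\mu^*\ne0$ is the only saddle point. It satisfies a log-Lipschitz error bound on bounded sets, and a Lipschitz one under the condition in (ii) or (iii).*

*Proof.* Replacing $\varphi,\psi$ by $R^{-2}\varphi(R\,\cdot)$ and $R^{-2}\psi(R\,\cdot)$ reduces the claim to $R=1$. Next add the indicators of the closed unit balls to $\varphi$ and $\psi$. If either function becomes improper, there is nothing to prove. Otherwise, saddle points in the balls remain saddle points, and residuals there can only decrease. So Lemmas 3.2 and 3.3 apply.

Take $\kappa_0=Cd^2/(\varrho\sigma\delta)$, so that each fixed pair $(a,e)$ is irregular with probability at most $\delta/8$.

Fix $M$, $z^*$ and $z$ as in the statement, with $r=\operatorname{res}_M(z)$ finite. Put $E=\|z-z^*\|$. Call $(a,e)$ *aligned* if

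$$\mu_a^*,\,x_e^*\ge\varrho_0,\qquad|\mu_a-\mu_a^*|\ge\frac{\|\mu-\mu^*\|}{8\sqrt d},\qquad|x_e-x_e^*|\ge\frac{\|x-x^*\|}{8\sqrt d}.$$

We claim that one aligned regular pair suffices for (3.8).

Let $z^\theta\in Z_\theta$ and $E_\theta=\|z^\theta-z^*\|$. The subgradient inequalities at $z$, together with $L_M(x^*,\mu)\le\operatorname{val}_0$, give

$$L_M(x,\mu^\theta)\le L_M(x^*,\mu)+r\|x-x^*\|+r\|\mu^\theta-\mu\|\le\operatorname{val}_0+r(2E+E_\theta).$$

Also $\operatorname{val}_\theta\le L_M(x,\mu^\theta)+\theta\mu_a^\theta x_e$, while (3.1) gives $\operatorname{val}_\theta-\operatorname{val}_0\ge\theta\mu_a^*x_e^\theta$. Consequently

$$\theta(\mu_a^*x_e^\theta-\mu_a^\theta x_e)\le r(2E+E_\theta).$$

Replacing $z^\theta$ by $z^*$ on the left changes it by at most $2|\theta|E_\theta$. The same argument applies with the two variables exchanged. We obtain

$$\max\big\{-\theta\mu_a^*(x_e-x_e^*),\ \theta x_e^*(\mu_a-\mu_a^*)\big\}\le2|\theta|E_\theta+r(2E+E_\theta).$$

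Put $\gamma=\varrho/(96d)$. By alignment, for one of the two signs of $\theta$,

$$\gamma E|\theta|\le2|\theta|E_\theta+r(2E+E_\theta). \tag{3.9}$$

Choose $|\theta|=c_1\gamma E/(\kappa_0\Xi)$ with a small absolute constant $c_1$. Since $\Xi\ge1$, we have $|\theta|\le\theta_0$. Lemma 3.3 then gives $E_\theta\le\gamma E/4$. This is immediate in cases (ii) and (iii). In case (i) it follows from

$$\log\frac1{\kappa_0|\theta|}=\Xi+\log\Xi+\log\frac{24}{c_1}\le\Big(2+\log\frac{24}{c_1}\Big)\Xi .$$

Now (3.9) yields $r\ge\gamma|\theta|/6$. This says $E\le6\kappa_0\Xi r/(c_1\gamma^2)$, which is (3.8).

Next draw $a$ and $e$ uniformly from their spheres, independently of each other and of $M$. For a fixed vector $h$, the probability that $|\langle a,h\rangle|<\|h\|/(8\sqrt d)$ is at most $1/8$, and the same holds for $e$. By a union bound and sign symmetry, $(a,e)$ is aligned with probability at least $\frac12\cdot\frac14=\frac18$.

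If the conclusion fails at $M$, choose $z^*$ and $z$ witnessing the failure. Every pair aligned with them is irregular. By Fubini's theorem,

$$\tfrac18\,\mathbb P(\text{the conclusion fails at }M)\le\mathbb P\big((a,e)\text{ is irregular at }M\big)\le\delta/8 .$$

For the last assertion, take $\sigma=1$, $R=2^j$, $\varrho=4^{-j}$ and $\delta=2^{-j}$. By the Borel–Cantelli lemma, almost every $M$ satisfies the conclusion for all large $j$. □

### 3.2. From the error bound to convergence rates

Say that (1.1) satisfies $\mathrm{EB}(K,\varepsilon,R)$ if

$$\|w-w^*\|\le\max\{\varepsilon,\;K\operatorname{dist}(0,\mathcal T(w))\}\quad\text{whenever }\|w-w^*\|\le R .$$

**Lemma 3.5.** *Assume $\mathrm{EB}(K,\varepsilon,R)$. Let $\bar w\in\Omega$ and $Y,S\ge0$ satisfy $\mathcal G(\bar w;w)\le Y+S\|w-w^*\|$ for all $w\in\Omega$. Then*

$$\min\{\|\bar w-w^*\|,R\}^2\le8KY+4K^2S^2+4\varepsilon^2 .$$

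*Proof.* Let $\widehat w$ be the point of the segment $[w^*,\bar w]$ at distance $\min\{\|\bar w-w^*\|,R\}$ from $w^*$. By convexity and $\mathcal G(w^*;w)\le0$, it satisfies the same hypothesis as $\bar w$.

Put $w=(I+K\mathcal T)^{-1}\widehat w$ and $u=\|\widehat w-w\|$. Nonexpansiveness gives $\|w-w^*\|\le R$, so $\|w-w^*\|\le\max\{\varepsilon,u\}$. If $u\le\varepsilon$, then $\|\widehat w-w^*\|\le2\varepsilon$. Otherwise $\|\widehat w-w^*\|\le2u$, and (2.1) gives $u^2/K\le Y+Su$. Hence $u^2\le2KY+K^2S^2$. □

We also use restarts from the ergodic average, as in [5, 12]. A *stage* with length $T$ and radius $\Theta$ runs iterations $k=0,\dots,T$ of Algorithm 2.1. It returns the projection $w^+$ of $\frac1T\sum_{k=1}^T\widetilde w^k$ onto the ball of radius $\Theta$ about the origin. *Restarted AS-PRSM* starts at $0$ and begins each stage at the output of the previous one.

**Lemma 3.6.** (a) *If $\mathrm{EB}(K,0,R)$ holds for some $R>0$, then from any starting point, almost surely,*

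$$\limsup_{k\to\infty}\|w^k-w^*\|^{2/k}\le1-\frac1{C_\Lambda m(1+K)^2}.$$

(b) *If $\|w^*\|\le\Theta$, $\mathrm{EB}(K,\varepsilon,2\Theta)$ holds, and $T\ge C_\Lambda(1+K)$, then one stage gives*

$$\mathbb E\|w^+-w^*\|^2\le\tfrac14\|w^0-w^*\|^2+4\varepsilon^2 .$$

*Proof.* (a) Both $\|\breve x^{k+1}-\breve x^k\|^2$ and $\|\breve x^{k+1}-x^{k+1}\|^2$ are at most $mW_k$. Also $\lambda^{k+1}-\widetilde\lambda^k=(1-\rho)r^k-\beta B\Delta y^k$. Hence

$$\mathbb E_k\|s^k\|^2\le C_\Lambda m\,\mathbb E_k\Pi_k,\qquad V_{k+1}\le C_\Lambda\big(\|\widetilde w^k-w^*\|^2+m\Pi_k\big).$$

Apply Lemma 3.5 to (2.3), and then use (2.4). With $Q=C_\Lambda m(1+K)^2$,

$$\mathbb E_k\min\{V_{k+1},R^2\}\le Q\,(V_k-\mathbb E_kV_{k+1}). \tag{3.10}$$

Taking expectations and summing shows that $V_k\to0$ almost surely.

Fix $j\ge1$. For $k\ge j$, let $V_k'=V_k$ if $V_j,\dots,V_k\le R^2$, and let $V_k'=0$ otherwise. By (3.10), $\mathbb E_kV'_{k+1}\le\frac Q{Q+1}V'_k$. Markov's inequality and the Borel–Cantelli lemma give $\limsup(V_k')^{1/k}\le Q/(Q+1)$ almost surely. Almost surely there is a $j$ for which $V_k'=V_k$ for all $k\ge j$. Since $\|w^k-w^*\|^2\le C_\Lambda V_k$, part (a) follows.

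(b) Average (2.3) over $k=1,\dots,T$. The average iterate $\bar w$ satisfies the hypothesis of Lemma 3.5 with $Y=\frac1T\sum Y_k$ and $S=\frac1T\|\sum s^k\|$.

By (2.4), $\mathbb EY\le\mathbb EV_1/T$. In $\sum s^k$ all terms telescope except the martingale $\sum\zeta^k$. So Lemma 2.1 and (2.4) give $\mathbb ES^2\le C_\Lambda\mathbb EV_1/T^2$.

Since $\|w^+-w^*\|\le\min\{\|\bar w-w^*\|,2\Theta\}$, we obtain

$$\mathbb E\|w^+-w^*\|^2\le C_\Lambda\Big(\frac KT+\frac{K^2}{T^2}\Big)\|w^0-w^*\|^2+4\varepsilon^2 .\qquad\square$$

**Theorem 3.7.** *Consider Model I or II, and Algorithm 2.1 with either estimator. Let the data matrix have independent Gaussian entries with arbitrary means and variance $\sigma^2$. Fix $\delta\in(0,1)$. Fix a number $\Theta\ge2$ that bounds $\sigma^{\pm1}$, $1/\delta$ and the dimensions of the data matrix. Let it also bound $\|B^\dagger\|$ in Model I, and $L$ and $\|A^\dagger\|$ in Model II.*

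*With probability at least $1-\delta$ over the data, the following holds. Suppose that $\Lambda\le\Theta$ and that the realized problem has a KKT point with*

$$\|w^*\|,\|\mu^*\|\le\Theta,\qquad\|x^*\|,\|\mu^*\|\ge1/\Theta .$$

*Then, with $c=c(\rho,\tau)$ and an absolute exponent $c_0$:*

(a) *For every $\varepsilon\in(0,1)$, restarted AS-PRSM finds $w$ with $\mathbb E\|w-w^*\|^2\le\varepsilon^2$ within $c\,\Theta^{c_0}\log^2(\Theta/\varepsilon)$ outer iterations. The stage length depends only on $\Theta,\varepsilon,\rho,\tau$.*

(b) *In Model II, and in Model I if $|\langle\lambda^*,Ax^*\rangle|\ge1/\Theta$, the count improves to $c\,\Theta^{c_0}\log(\Theta/\varepsilon)$. In these cases Algorithm 2.1 without restarts satisfies, almost surely and from any starting point,*

$$\limsup_{k\to\infty}\|w^k-w^*\|^{2/k}\le1-\frac1{c\,m\,\Theta^{c_0}} .$$

*Consequently, for Lebesgue-almost every data matrix, Algorithm 2.1 converges R-linearly almost surely whenever there is a KKT point with $x^*\ne0$, $\mu^*\ne0$ and, in Model I, $\langle\lambda^*,Ax^*\rangle\ne0$.*

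*Proof.* We use Theorem 3.4 with $R=4\Theta^2$ and $\varrho=1/(4\Theta^3)$. Let $\|w-w^*\|\le2\Theta$ and $q=(q_x,q_y,q_\lambda)\in\mathcal T(w)$. If $\|q\|>1$, then $\|w-w^*\|\le2\Theta\|q\|$. So assume $\|q\|\le1$. In each model we construct a point $z'$ in the balls of radius $R$ such that, with $z^*=(x^*,\mu^*)$ and an absolute exponent $c_2$,

$$\operatorname{res}_M(z')\le\Theta^{c_2}\|q\|,\qquad\|w-w^*\|\le\Theta^{c_2}\big(\|z'-z^*\|+\|q\|\big). \tag{3.11}$$

Taking $w=w^*$ and $q=0$ in the construction shows that $z^*$ is a saddle point.

*Model I.* Take $M=-A$, $\varphi=f+\iota_{\mathcal X}$ and $\psi(\mu)=g^*(B^{\mathsf T}\mu)-\langle b,\mu\rangle$. Set

$$z'=(x,\mu'),\qquad\mu'=\lambda+B(B^{\mathsf T}B)^{-1}q_y.$$

Then $\|x\|,\|\mu'\|\le4\Theta$. Also $B^{\mathsf T}\mu'\in\partial g(y)$, so $By-b\in\partial\psi(\mu')$. Thus $\big(q_x-A^{\mathsf T}(\mu'-\lambda),\,q_\lambda\big)$ belongs to the set in (1.2). Together with $B(y-y^*)=q_\lambda-A(x-x^*)$, this gives (3.11).

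*Model II.* Take $\varphi(x)=g(Ax-b)$ and $\psi=\ell^*$, which is $1/L$-strongly convex. Set

$$z'=(x',\mu'),\qquad x'=x-A^\dagger q_\lambda,\qquad\mu'=\nabla\ell(Mx').$$

Cocoercivity of $\nabla\ell$ gives $\|\mu'-\mu^*\|^2\le L\nu\|x'-x^*\|^2$, so $\|x'\|,\|\mu'\|\le R$. We have $Ax'-b=y$, $A^{\mathsf T}(q_y-\lambda)\in\partial\varphi(x')$ and $Mx'\in\partial\psi(\mu')$. Therefore

$$\operatorname{res}_M(z')\le\|A^{\mathsf T}q_y\|+\|q_x\|+\nu\|x'-x\| .$$

The identities $y-y^*=A(x'-x^*)$ and $A^{\mathsf T}(\lambda-\lambda^*)=\nabla f(x)-\nabla f(x^*)-q_x$ give the rest of (3.11).

In the cases of part (b), Theorem 3.4(ii) or (iii) and (3.11) give $\mathrm{EB}(K,0,2\Theta)$ with $K=\Theta^{O(1)}$.

In general, Theorem 3.4(i) gives $\mathrm{EB}(K,\varepsilon/4,2\Theta)$ with $K=\Theta^{O(1)}\log(\Theta/\varepsilon)$. Indeed, if $\|z'-z^*\|\ge\varepsilon\Theta^{-c_2}/8$, then $\Xi\le C\log(\Theta/\varepsilon)$. Otherwise (3.11) gives $\|w-w^*\|\le\max\{\varepsilon/4,\,2\Theta^{c_2}\|q\|\}$.

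By Lemma 3.6(b), after $\lceil\log_2(2\Theta/\varepsilon)\rceil$ stages the mean squared error is at most $\varepsilon^2/4+\varepsilon^2/3$. This proves both iteration counts, and Lemma 3.6(a) gives the rate without restarts.

For the final assertion, take $\sigma=1$, $\Theta=2^j$ and $\delta=2^{-j}$ for large $j$, and apply the Borel–Cantelli lemma. □

The final assertion covers every distribution of the data matrix that has a density. The algorithm does not perturb or regularize the problem.

## 4. Examples

### 4.1. Learning problems and games

*Smooth losses.* In Model II with $A=I$ and $b=0$, the regularizer $g$ is arbitrary. It may be the nuclear norm, an overlapping group norm or isotropic total variation. The condition $\mu^*\ne0$ says that the fitted values do not minimize all the individual losses $\ell_j$ at once. This always holds for the logistic loss. So, for almost every feature matrix, AS-PRSM converges linearly on regularized logistic regression whenever a nonzero minimizer exists.

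*Nonsmooth losses.* In Model I, take $f=0$, $B=-I$, $b=0$, any convex loss $g$, and a set $\mathcal X$ with $0$ in its interior. At a KKT point,

$$\langle\lambda^*,Ax^*\rangle=\max_{x\in\mathcal X}\langle A^{\mathsf T}\lambda^*,x\rangle .$$

This is positive unless $A^{\mathsf T}\lambda^*=0$, in which case $x^*$ also solves the unconstrained problem. Similarly, if $\varphi$ in (1.2) is a norm, then $|\langle\mu^*,Mx^*\rangle|=\varphi(x^*)$. Theorem 3.4(ii) then applies to every convex loss as soon as $x^*\ne0$.

*Games.* Let $\varphi,\psi$ be the indicators of any two compact convex sets that avoid the origin. The norm conditions in Theorem 3.4 then hold with $R$ and $\varrho$ determined by the sets, and $\langle\mu^*,Mx^*\rangle$ is the value of the game. For two simplices, the setting of [4], adding a constant to all payoffs moves the value away from zero without changing the residual.

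### 4.2. The conditions cannot be omitted

Let $\varphi(x)=\|x-\bar x\|^4$ and $\psi=\iota_{\{0\}}$. For every $M$ the saddle point is $(\bar x,0)$, and $\operatorname{res}_M(x,0)=4\|x-\bar x\|^3$. So Theorem 3.4 fails without $\mu^*\neq0$, and by symmetry without $x^*\ne0$.

Even when both parts are nonzero, the Lipschitz bound needs a further condition.

**Theorem 4.1.** *Let $\varphi=0$ on $\mathbb R$. There are a Lipschitz convex function $\psi$ on $\mathbb R^2$ and a nonempty open set $\mathcal O\subset\mathbb R^{2\times1}$ with the following property. For almost every $M\in\mathcal O$, the saddle point of $L_M$ is unique, both of its parts are nonzero, and*

$$\limsup_{z\to z^*}\frac{\|z-z^*\|}{\operatorname{res}_M(z)}=\infty .$$

*Proof.* We use the Weierstrass function

$$u(\theta)=2+\sum_{k\ge1}2^{-k}\cos(2^k\theta)\in[1,3].$$

Consider an interval $[\theta,\theta']$ of length $h\le1$. The mean of $u$ over it differs from $\frac12(u(\theta)+u(\theta'))$ by at most $\sum_k\min\{2^{1-k},2^kh^2\}\le Ch$. The oscillation of $u$ on it is at most $\sum_k\min\{2^{1-k},h\}\le C\sqrt h$. Hence, for some $C_1\ge1$,

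$$\Big|\frac1h\int_\theta^{\theta'}u^2-u(\theta)u(\theta')\Big|\le C_1h . \tag{4.1}$$

On $\mathcal J=[0,1/(4C_1)]$ define

$$v(\theta)=\exp(4C_1\theta)\,u(\theta),\qquad F(\theta)=\int_0^\theta uv .$$

Use (4.1), $u\ge1$, and the inequalities $\exp(t)\ge1+t$ and $\exp(-t)\le1-t/2$ for $t\in[0,1]$. For $\theta<\theta'$ in $\mathcal J$, they give

$$v(\theta)u(\theta')\le\frac{F(\theta')-F(\theta)}{\theta'-\theta}\le v(\theta')u(\theta). \tag{4.2}$$

Now set

$$\psi(\mu)=\max_{\theta\in\mathcal J}\{F(\theta)+v(\theta)(\mu_2-\theta\mu_1)\},\qquad\mu^\theta=u(\theta)(1,\theta).$$

By (4.2), the maximum defining $\psi(\mu^\theta)$ is attained at $\theta$. Thus $v(\theta)(-\theta,1)\in\partial\psi(\mu^\theta)$.

Let $\mathcal O$ consist of the matrices $M_{t,\theta}=t(-\theta,1)^{\mathsf T}$ with $t>0$ and $\theta\in\operatorname{int}\mathcal J$. Since $M_{t,\theta}^{\mathsf T}\mu^\theta=0$, the point $z^{t,\theta}=(v(\theta)/t,\,\mu^\theta)$ is a saddle point for $M_{t,\theta}$. Both of its parts are nonzero, so it is unique for almost every matrix by Theorem 3.4.

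For small $h$, the point $z^{t,\theta+h}$ is a saddle point for a matrix at distance $t|h|$ from $M_{t,\theta}$. Its residual for $M_{t,\theta}$ is therefore $O(|h|)$. Its distance from $z^{t,\theta}$ tends to zero and is at least $|u(\theta+h)-u(\theta)|$. For $h=2^{-j}$, Taylor's formula gives

$$\Big|\frac{u(\theta+h)-u(\theta)}h+\sum_{k=1}^j\sin(2^k\theta)\Big|\le3 .$$

The Salem–Zygmund theorem [17] states that $\sqrt{2/j}\sum_{k\le j}\sin(2^k\theta)$ converges in distribution to a standard Gaussian when $\theta$ is uniform on $[0,2\pi]$. So the set on which these sums stay bounded by any given constant has measure zero. The difference quotients are therefore unbounded for almost every $\theta$. □

This saddle problem arises from Model I with $f=0$, $\mathcal X=\mathbb R$, $B=-I$, $b=0$ and $g(y)=\psi^*(-y)$.

## 5. Concluding Remarks

When the primal and dual solutions are nonzero, randomness in the matrix alone gives a log-Lipschitz error bound for every pair of closed proper convex functions. A nonzero coupling $\langle\mu^*,Mx^*\rangle$ or a smooth loss makes the bound Lipschitz. In Models I and II this yields linear convergence of AS-PRSM with indefinite proximal terms, a fixed inner loop, and either SVRG or SARAH.

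Several questions remain open. The polynomial exponents have not been optimized, and the restart schedule requires the bound $\Theta$. Theorem 4.1 shows that the factor in Theorem 3.4(i) must be unbounded, but it does not determine its exact growth. Sparse or otherwise structured random matrices are not covered. Finally, Model II requires $A$ to have full row rank. It covers the graph-guided fused lasso through the proximal map of the whole regularizer, but not through the splitting with a tall matrix $A$ used in the experiments of [6], where multipliers need not be unique.
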